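\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eE}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\etal}{\textit{et al.}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{Joint State Estimation and Communication over a Gaussian Multiple Access Channel with a Common Noisy State Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ transmitters that send independent messages, without feedback, over a scalar Gaussian multiple access channel (MAC) with an additive i.i.d.\ Gaussian state. All of them see, non-causally, the same copy of the state corrupted by independent Gaussian noise. The receiver must decode the messages and estimate the state in mean squared error. We determine the entire trade-off region between the $N$ rates and the distortion, for every $N$ and all powers and noise variances. The region was previously known for noiseless observations (Ramachandran, Pillai and Prabhakaran) and for a single transmitter (Xu, Guo, Cao and Xu). For each power split, the distortion bound is an explicit functional of the least concave majorant of at most $2^N+1$ points in the plane. The region is achieved by uncoded transmission together with Gelfand--Pinsker codes whose coefficients are read off this majorant. The converse attaches an auxiliary receiver to each interior vertex of the majorant, and replaces an arbitrary code by a Gaussian model with the same entropy differences.
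\end{abstract}

\section{Introduction}\label{sec:intro}
In a network of sensors sharing a radio channel, the base station may need both the data of each node and an estimate of an analog signal that all the nodes observe. When this signal also reaches the base station over the air, it acts as an additive channel state. Each node must then divide its power between its own message and the common task of making the state easier to estimate. The nodes will typically hold only a measurement of the analog signal. This paper determines the best performance when they share one such noisy measurement.

Channels whose state is known non-causally to the encoder were solved by Gelfand and Pinsker~\cite{gp}. Costa~\cite{costa} showed that \emph{dirty paper coding} (DPC) removes the effect of an additive Gaussian state on a Gaussian channel, and the same holds for the Gaussian MAC when every encoder knows the state~\cite{kss}. Sutivong \etal~\cite{sutivong} added the requirement of state estimation at the receiver. For one user, they proved that it is optimal to divide the power between DPC and a scaled copy of the state. Ramachandran, Pillai and Prabhakaran~\cite{rpp} established the corresponding region for the MAC with two, and then $N$, senders. Their theorem, which assumes that the encoders observe the state perfectly, is our starting point.

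Noisy observations were studied for a single user by Tian, Bandemer and Shamai~\cite{bts,tbs}. They solved the case without a message. With a message, they gave an inner bound and two outer bounds, which do not meet in general. Their scheme departs from Costa's coefficient and uses the decoded codeword in the estimate. The single user trade-off was later determined by Xu \etal~\cite{xu}; see also the account in \cite[Sec.~IV]{xia}. For perfect observations, feedback was treated in \cite{bross} for one user and by Xia \etal~\cite{xia} for two. The latter authors note that the extension of their MAC scheme to noisy observations is not optimal. Other MAC models with state and message communication appear in \cite{li,lapidothni}. We are not aware of an earlier characterization of the Gaussian region with noisy non-causal observations and more than one sender.

Observation noise and multiple access together create a difficulty that neither has alone. The unobserved part of the state is noise for the encoders, but the receiver still has to estimate it. The distortion therefore depends on how well the receiver can reconstruct the channel inputs, and not only on how much it learns about the encoders' observation. In a MAC, any part of the inputs that is a function of the common observation adds coherently at the receiver. This part may be a nonlinear function of the whole block, for instance a jointly transmitted digital description. A converse has to separate it from the message-bearing part, which does not add coherently. For one user the two parts cost the same power, and the question does not arise.

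Our contributions, all for the model of Section~\ref{sec:sys}, are the following.
\begin{itemize}
\item We characterize the rate--distortion region of the $N$-sender Gaussian MAC with a common noisy state observation (Theorem~\ref{thm:main}). The regions of \cite{rpp} are the case of zero observation noise, and the problem of \cite{tbs,xu} is the case $N=1$. The coherent part of the inputs can always be taken linear. In particular, a sender without a message loses nothing by uncoded transmission.
\item We give a simpler formula for the trade-off between sum rate and distortion (Corollary~\ref{cor:sum}). Suppose that the state enters the channel and the observation is noisy. Then the DPC scheme of \cite{rpp} is strictly suboptimal at every sum rate strictly between zero and the sum capacity, unless it already attains the distortion floor (Corollary~\ref{cor:costa}).
\end{itemize}
The converse builds on two known techniques: auxiliary receivers~\cite{ozarow,goharinair}, and the rotation argument of Geng and Nair~\cite{gengnair} for Gaussian optimality. The versions that we need are proved here.

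\textit{Notations:} Logarithms are natural and rates are in nats. We write $[N]=\{1,\dots,N\}$ and $[x]_+=\max(x,0)$. For $J\subseteq[N]$, we put $R(J)=\sum_{k\in J}R_k$ and $W_J=(W_k)_{k\in J}$, and similarly for other vectors. Also $\mmse(T|Y)=\eE\|T-\eE[T|Y]\|^2$, and $\preceq$ is the positive semidefinite order.

Section~\ref{sec:sys} gives the model and the results. Sections~\ref{sec:ach} and~\ref{sec:out} derive the inner and outer bounds, and Section~\ref{sec:eq} shows that they agree. Section~\ref{sec:sum} treats the sum rate, and Section~\ref{sec:concl} concludes. Three lemmas are proved in the appendices.

\section{System Model and Results}\label{sec:sys}
In each channel use, the receiver's output and the encoders' observation are
\begin{equation}\label{eq:model}
Y=\sum_{k=1}^N X_k+\alpha S+Z,\qquad S_O=S+Z_O .
\end{equation}
Here $S\sim\mathcal N(0,Q)$, $Z\sim\mathcal N(0,\sigma_Z^2)$ and $Z_O\sim\mathcal N(0,\sigma_O^2)$ are independent, and i.i.d.\ in time. We assume $Q,\sigma_Z^2>0$ and $\alpha,\sigma_O^2\ge0$, and the power limits $P_k$ are positive. The model of \cite{rpp} has $\sigma_O^2=0$ and $\alpha\in\{0,1\}$. The messages $W_k$ are uniform on $\{1,\dots,\lceil e^{nR_k}\rceil\}$, and independent of each other and of $(S^n,Z^n,Z_O^n)$.

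\begin{defn}
An $(n,R,D,\epsilon)$ scheme, where $R=(R_1,\dots,R_N)$, consists of encoders $X_k^n=X_k^n(W_k,S_O^n)$ with $\eE\|X_k^n\|^2\le nP_k$, and of functions $\hat W_{[N]}$ and $\hat S^n$ of $Y^n$, such that
\[
\mathbb P(\hat W_{[N]}\ne W_{[N]})\le\epsilon,\qquad \tfrac1n\eE\|S^n-\hat S^n\|^2\le D+\epsilon .
\]
The region $\mathcal C$ is the closure of the set of $(R,D)$ for which such schemes exist for every $\epsilon>0$ and all large $n$.
\end{defn}

As in \cite{bts}, we first separate the observed and unobserved parts of the state. Let $Q_u=Q\sigma_O^2/(Q+\sigma_O^2)$ and $\sigma^2=\sigma_Z^2+\alpha^2Q_u$, and define
\begin{equation}\label{eq:const}
A=\sqrt{Q-Q_u},\quad B=\frac{\alpha Q_u}{\sigma},\quad D_0=\frac{Q_u\sigma_Z^2}{\sigma^2},\quad g_0=\frac{\alpha A}{\sigma},\quad \bar P_k=\frac{P_k}{\sigma^2}.
\end{equation}
Note that $Bg_0<A$. The variables $V=\eE[S|S_O]/A$ and $G=(\alpha(S-AV)+Z)/\sigma$ are independent and standard normal. From now on, $Y$ and $X_k$ denote the output and the inputs divided by $\sigma$. The encoders then know $V^n$, their power limits are $\bar P_k$, and
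\begin{equation}\label{eq:norm}
Y=\sum_kX_k+g_0V+G,\qquad S=T+S',\qquad T=AV+BG .
\end{equation}
The variable $S'$ has variance $D_0$ and is independent of $(V,G)$. Hence the distortion of any scheme equals the floor $D_0$ plus its mean squared error in estimating $T^n$.

A \emph{power split} is a vector $p\in\prod_k[0,\bar P_k]$, where $p_k$ is the power that sender $k$ spends on its message. Put
\begin{equation}\label{eq:gamma}
\tau_J=1+p(J),\quad \tau=\tau_{[N]},\quad g(p)=g_0+\sum_k\sqrt{\bar P_k-p_k},\quad \Gamma(p)=\tau+g(p)^2 .
\end{equation}
Expanding the square shows that $\Gamma(p)$ is non-increasing in each $p_k$.

Call a triple $(R,p,\Gamma)$ with $R,p\in\mathbb R_+^N$ \emph{admissible} if $\Gamma\ge\tau$ and $e^{2R(J)}\le\tau_J$ for all $J\subseteq[N]$. For such a triple let $v=e^{R([N])}/\sqrt\Gamma$. Let $\varphi$ be the least concave function on $[0,1]$ whose graph lies on or above the points
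\begin{equation}\label{eq:points}
(0,v^2)\qquad\text{and}\qquad\Bigl(\frac1{\tau_J},\frac{e^{2R(J)}}{\tau_J}\Bigr),\quad J\subseteq[N].
\end{equation}
All the ordinates are at most $1$, and $J=\emptyset$ gives the point $(1,1)$. So $\varphi$ is piecewise linear and non-decreasing, with $\varphi(0)=v^2$ and $\varphi(1)=1$. Define
\begin{equation}\label{eq:delta}
L=\int_0^1\sqrt{\varphi'(x)}\,dx,\qquad \Delta(R,p,\Gamma)=Av-BL .
\end{equation}

\begin{theorem}\label{thm:main}
For the model \eqref{eq:model} and every $N\ge1$, the region $\mathcal C$ is the set of all $(R,D)\in\mathbb R_+^{N+1}$ such that, for some power split $p$,
\begin{gather}
R(J)\le\tfrac12\log\bigl(1+p(J)\bigr)\quad\text{for all }J\subseteq[N],\label{eq:rate}\\
D\ge D_0+\bigl[\Delta(R,p,\Gamma(p))\bigr]_+^2 .\label{eq:dist}
\end{gather}
\end{theorem}
\begin{IEEEproof}
Achievability is proved in Section~\ref{sec:ach}. The converse is proved in Sections~\ref{sec:out} and~\ref{sec:eq}.
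\end{IEEEproof}

We use the following notation for $\varphi$ throughout. Its vertices are $(x_j,q_j)$, $0\le j\le m+1$, with $1=x_0>x_1>\dots>x_{m+1}=0$. On $[x_j,x_{j-1}]$ we write $\varphi(x)=\kappa_j+b_j^2x$. By concavity,
\begin{equation}\label{eq:slopes}
0\le b_1<\dots<b_{m+1},\qquad \kappa_j\ge v^2>0 .
\end{equation}
The integral in \eqref{eq:delta} is the finite sum
\begin{equation}\label{eq:Lsum}
L=\sum_{j=1}^{m+1}b_j(x_{j-1}-x_j)=\sum_{j=1}^{m+1}\sqrt{(q_{j-1}-q_j)(x_{j-1}-x_j)} .
\end{equation}
For $1\le j\le m$, let $J_j$ be a set whose point in \eqref{eq:points} is $(x_j,q_j)$, and let $J_0=\emptyset$.

\begin{lemma}\label{lem:poly}
(a) The function $\Delta$ is continuous on the set of admissible triples.

(b) If every $p_k>0$, then $J_1\subset J_2\subset\dots\subset J_m$.

(c) Let $f$ be continuous, concave and strictly increasing on $[1,\infty)$, with $f(1)=1$. Suppose that $e^{2R(J)}\le f(1+p(J))$ for all $J$. Then some $p'$ with $0\le p'\le p$ satisfies the same inequalities, with equality for $J=[N]$, and has $p'_k=0$ exactly when $R_k=0$. Moreover, $p'(J)=p(J)$ for every $J$ at which equality held for $p$.
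\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:poly}.
\end{IEEEproof}

\begin{remark}
If $\sigma_O^2=0$, then $A^2=Q$ and $B=D_0=0$, so \eqref{eq:dist} reads $D\ge Qe^{2R([N])}/\Gamma(p)$. By Lemma~\ref{lem:poly}(c) with $f(t)=t$ and the monotonicity of $\Gamma(p)$, the region does not change if this is replaced by $D\ge Q\tau/\Gamma(p)$. With $p_k=\gamma_kP_k/\sigma_Z^2$, this is the region of \cite{rpp}, and the convex closure taken there is not needed. If instead $R=0$, then $\varphi$ is a straight line and the least distortion is $D_0+[A-Bg(0)]_+^2/(1+g(0)^2)$. This is the distortion of uncoded transmission with power control, whose optimality for $N=1$ was shown in \cite{tbs}.
\end{remark}

\subsection{Sum Rate and Comparison with Dirty Paper Coding}
Let $C_\Sigma=\frac12\log(1+\sum_k\bar P_k)$. For $0\le r\le C_\Sigma$, let $D^*(r)$ be the least $D$ such that $(R,D)\in\mathcal C$ for some $R$ with $R([N])=r$.

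\begin{corol}\label{cor:sum}
We have $D^*(r)=D_0+\min_p[\Delta_\Sigma(r,p)]_+^2$, where the minimum is over the power splits with $\tau\ge e^{2r}$, and
\begin{equation}\label{eq:sum}
\Delta_\Sigma(r,p)=\Bigl(A-\frac{Bg(p)}{\tau}\Bigr)\frac{e^r}{\sqrt{\Gamma(p)}}-\frac B\tau\sqrt{(\tau-1)(\tau-e^{2r})} .
\end{equation}
\end{corol}

The scheme of \cite{rpp} can be applied to \eqref{eq:norm} with $V$ as the known state. It produces $Y=gV+\sum_kX_k'+G$ with $X_k'\sim\mathcal N(0,p_k)$, and its codewords have Costa's form $U_k=X_k'+(p_kg/\tau)V$. Let us allow it any gain $g\in[g_0,g(p)]$, and let its linear estimator use the decoded codewords as well as $Y$. The variable $V-(g/\tau)(G+\sum_kX_k')$ spans the orthogonal complement of $(Y,U_{[N]})$ in the span of $(V,G,X'_{[N]})$. The distortion is therefore
\begin{equation}\label{eq:costa}
D_0+\Bigl(A-\frac{Bg}\tau\Bigr)^2\frac{\tau}{\tau+g^2}.
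\end{equation}
Let $D_{\rm DPC}(r)$ be the minimum of \eqref{eq:costa} over the power splits with $\tau\ge e^{2r}$ and over $g\in[g_0,g(p)]$.

\begin{corol}\label{cor:costa}
If $\alpha>0$, $\sigma_O^2>0$, $0<r<C_\Sigma$ and $D_{\rm DPC}(r)>D_0$, then $D^*(r)<D_{\rm DPC}(r)$.
\end{corol}

Both corollaries are proved in Section~\ref{sec:sum}.

\section{Achievability for the MAC with a Noisy State Observation}\label{sec:ach}
Each sender adds a Gelfand--Pinsker signal to a scaled copy of $V^n$. The receiver decodes all the codewords and uses them in its estimate. This is the multiple access form of the scheme in \cite{bts}, and its performance is as follows.

\begin{lemma}\label{lem:code}
Let $p$ be a power split and $\cK=\{k:p_k>0\}$. Let $c_k^2\le\bar P_k-p_k$ for $k\in[N]$, and $g=g_0+\sum_kc_k$. Let $X'_k\sim\mathcal N(0,p_k)$, $k\in\cK$, be independent of each other and of $(V,G)$. For real numbers $\lambda_k$, put
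\[
U_k=X_k'+\lambda_kV,\qquad Y=gV+\sum_{k\in\cK}X_k'+G,\qquad F(J)=h(U_J|V)-h(U_J|Y,U_{\cK\setminus J}),
\]
with $F(\emptyset)=0$. If $R_k=0$ for $k\notin\cK$ and $R(J)<F(J)$ for all non-empty $J\subseteq\cK$, then $(R,D_0+\mmse(T|Y,U_\cK))\in\mathcal C$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:code}.
\end{IEEEproof}

It remains to choose the coefficients. We first show that
\begin{equation}\label{eq:claim}
\bigl(R,\,D_0+\Delta(R,p,\Gamma)^2\bigr)\in\mathcal C
\end{equation}
whenever $(R,p,\Gamma)$ is admissible, $p$ is a power split, and $\tau+g_0^2\le\Gamma\le\Gamma(p)$.

\subsection{Removing Unused Power}\label{sec:reduce}
By \eqref{eq:slopes}, the function $f(t)=t\varphi(1/t)=\min_j(\kappa_jt+b_j^2)$ satisfies the hypotheses of Lemma~\ref{lem:poly}(c). Replace $p$ by the resulting $p'$, keeping $\Gamma$ fixed. All the points \eqref{eq:points} stay on or below $\varphi$, and the vertices do not move. So $\varphi$ and $\Delta$ are unchanged. The bounds $\tau+g_0^2\le\Gamma\le\Gamma(p)$ continue to hold. We may therefore assume that
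\begin{equation}\label{eq:tight}
e^{2R([N])}=\tau\varphi(1/\tau),\qquad \cK=\{k:p_k>0\}=\{k:R_k>0\}.
\end{equation}
The senders outside $\cK$ do not affect the points \eqref{eq:points}. Applying Lemma~\ref{lem:poly}(b) to the senders in $\cK$, we get a chain $J_1\subset\dots\subset J_m\subseteq J_{m+1}:=\cK$. The number $g=\sqrt{\Gamma-\tau}$ lies in $[g_0,g(p)]$, so it can be realized by gains $c_k$ as in Lemma~\ref{lem:code}.

\subsection{Choice of the Coefficients}
For $t\ge1$ let $\zeta(t)=t\int_0^{1/t}\sqrt{\varphi'(x)}\,dx$. When $1/t\in[x_j,x_{j-1}]$, we have $\zeta(t)=b_j+s_jt$ for a constant $s_j$, and $s_{m+1}=0$. Also $\zeta(1)=L$, and
\begin{equation}\label{eq:zeta}
\varphi(1/t)=1-L^2-\int_1^t\zeta'(u)^2du+\frac{\zeta(t)^2}t .
\end{equation}
Indeed, both sides equal $1$ at $t=1$ and have derivative $-b_j^2/t^2$ on the $j$th piece. For $k\in J_j\setminus J_{j-1}$, choose
\[
\theta_k=s_j,\qquad \lambda_k=p_k\theta_k/v .
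\]
Since $\tau_{J_j}=1/x_j$ for $j\le m$, every $J$ with $J_{j-1}\subseteq J\subseteq J_j$ satisfies
\begin{equation}\label{eq:partial}
L+\sum_{k\in J}p_k\theta_k=\zeta(\tau_J),\qquad \sum_{k\in J}p_k\theta_k^2=\int_1^{\tau_J}\zeta'(u)^2du .
\end{equation}
As $1/\tau\le x_m$, \eqref{eq:tight} gives $v^2\Gamma=v^2\tau+b_{m+1}^2$. Thus $\zeta(\tau)=b_{m+1}=gv$. Taking $J=\cK$ in \eqref{eq:partial} and $t=\tau$ in \eqref{eq:zeta}, we obtain
\begin{equation}\label{eq:two}
L+\sum_{k\in\cK}p_k\theta_k=gv,\qquad v^2+L^2+\sum_{k\in\cK}p_k\theta_k^2=1 .
\end{equation}

\subsection{Distortion and Rates}
Let $\Upsilon=vV-LG-\sum_{k\in\cK}\theta_kX_k'$. By \eqref{eq:two} and the choice of $\lambda_k$, it has unit variance and is uncorrelated with $Y$ and with each $U_k$. The variables $(Y,U_\cK)$ span a subspace of codimension one in the span of $(V,G,X'_\cK)$, so $\Upsilon$ spans its orthogonal complement. Therefore
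\[
\mmse(T|Y,U_\cK)=(\eE[T\Upsilon])^2=(Av-BL)^2,\qquad \mmse(V|Y,U_\cK)=v^2 .
\]

For the rates, the chain rule gives
\[
F(J)=I(U_J;Y|V,U_{\cK\setminus J})-I(U_J;V|Y,U_{\cK\setminus J})=\frac12\log\frac{\tau_J\,v^2}{\mmse(V|Y,U_{\cK\setminus J})} .
\]
The variables $U_k$, $k\in\cK\setminus J$, and $Y-\sum_{k\in\cK\setminus J}U_k$ are observations of $V$ in independent noises. Adding their precisions and using \eqref{eq:two},
\begin{align*}
\frac{v^2}{\mmse(V|Y,U_{\cK\setminus J})}
&=v^2+\sum_{k\in\cK\setminus J}p_k\theta_k^2+\frac1{\tau_J}\Bigl(gv-\sum_{k\in\cK\setminus J}p_k\theta_k\Bigr)^2\\
&=1-L^2-\sum_{k\in J}p_k\theta_k^2+\frac1{\tau_J}\Bigl(L+\sum_{k\in J}p_k\theta_k\Bigr)^2 .
\end{align*}
For $J_{j-1}\subseteq J\subseteq J_j$, this equals $\varphi(1/\tau_J)$ by \eqref{eq:zeta} and \eqref{eq:partial}. Hence $R(J)\le F(J)$ for all such $J$, with equality for $J_0,\dots,J_{m+1}$.

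The function $F(J)=\sum_{k\in J}h(X'_k)+h(U_{\cK\setminus J}|Y)-h(U_\cK|Y)$ is submodular. For an arbitrary $J\subseteq\cK$, let $I_j=J\cap(J_j\setminus J_{j-1})$. Then
\[
R(I_j)\le F(I_j\cup J_{j-1})-F(J_{j-1})\le F(J\cap J_j)-F(J\cap J_{j-1}),
\]
and summing over $j$ gives $R(J)\le F(J)$. Since $R_k>0$ on $\cK$, Lemma~\ref{lem:code} applies to $(1-\eta)R$ for every $\eta\in(0,1)$. As $\mathcal C$ is closed, \eqref{eq:claim} follows.

\subsection{Reaching the Distortion Floor}
Let $(R,D)$ and $p$ satisfy \eqref{eq:rate}--\eqref{eq:dist}. If $\Delta(R,p,\Gamma(p))\ge0$, then \eqref{eq:claim} shows that $(R,D)\in\mathcal C$.

Otherwise, first lower $\Gamma$ continuously from $\Gamma(p)$ to $\tau+g_0^2$. Then, keeping $\Gamma=\tau+g_0^2$, move $p$ along a segment to the vector given by Lemma~\ref{lem:poly}(c) for $f(t)=t$. Statement \eqref{eq:claim} holds all along this path. At its end $e^{2R([N])}=\tau$, so $\varphi$ rises linearly from $(0,v^2)$ to $(1/\tau,1)$ and is constant afterwards. There $L=\sqrt{(1-v^2)/\tau}=vg_0/\tau$ and $\Delta=v(A-Bg_0/\tau)>0$. By Lemma~\ref{lem:poly}(a), $\Delta$ vanishes somewhere on the path. Hence $(R,D_0)\in\mathcal C$, and achievability is proved.

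\section{Outer Bound for the MAC with a Noisy State Observation}\label{sec:out}
We compare the true receiver with auxiliary receivers that see $V^n$ almost perfectly, but see $Y^n$ through extra noise. The following notion records what is needed for this comparison. In this section, $m$ and the sets $J_j$ are arbitrary. They are tied to $\varphi$ in Section~\ref{sec:eq}.

\begin{defn}
Fix $\delta\in(0,1)$ and $0=t_0\le t_1\le\dots\le t_m$. A \emph{layered model} of length $n$ consists of square integrable random vectors $\Xi_1,\dots,\Xi_n\in\mathbb R^2$ and random elements $\Omega_0,\dots,\Omega_m$ of standard Borel spaces, where each $\Omega_{j+1}$ is a function of $\Omega_j$. Its outputs are
\[
(\tilde V_i,Y_i)=\Xi_i+(\sqrt\delta\,G_i',G_i),\qquad O_{j,i}=\bigl(\tilde V_i,\,Y_i+\Lambda_i(t_j)\bigr),\qquad \tilde T_i=A\tilde V_i+BG_i .
\]
Here $G_i,G_i'$ are standard normal and $\Lambda_i$ are standard Brownian motions, all independent of each other and of $(\Xi^n,\Omega_0)$. Its parameters are, for $0\le j\le m$,
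\[
H_j=\frac{h(Y^n|\Omega_j)-h(O_j^n|\Omega_j)}n,\qquad C_j=\frac1n\sum_{i=1}^n\eE\Cov(\Xi_i|\Omega_j),\qquad d=\frac{\mmse(\tilde T^n|Y^n,\Omega_0)}n .
\]
\end{defn}

All these entropies are finite, because of the Gaussian noises and the finite second moments. Also $C_0\preceq\dots\preceq C_m$.

\begin{lemma}\label{lem:single}
Given a layered model, let $K$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put
\[
\Xi'=\Xi_K,\qquad \Omega_j'=\bigl(K,\ \Omega_j,\ Y^{K-1},\ (O_{l,i})_{l\ge j,\,i>K}\bigr).
\]
This is a layered model of length one, with $H_j'=H_j$ and $C_j'\preceq C_j$ for all $j$, and $d'\le d$.
\end{lemma}
\begin{IEEEproof}
The $\Omega'_j$ are nested, and the noises at time $K$ are independent of $(\Xi',\Omega_0')$. Write $O_{j,>i}=(O_{j,i+1},\dots,O_{j,n})$. Telescoping, as in the Csisz\'ar sum identity~\cite{egk}, gives
\begin{align*}
nH_j&=\sum_{i=1}^n\bigl[h(Y^i,O_{j,>i}|\Omega_j)-h(Y^{i-1},O_{j,>i-1}|\Omega_j)\bigr]\\
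&=\sum_{i=1}^n\bigl[h(Y_i|\Omega_j,Y^{i-1},O_{j,>i})-h(O_{j,i}|\Omega_j,Y^{i-1},O_{j,>i})\bigr].
\end{align*}
For $l>j$, the outputs $O_{l,>i}$ differ from $O_{j,>i}$ by Brownian increments that are independent of $(\Omega_j,Y^n,O_j^n)$. Adding them to the conditioning changes nothing, so $H'_j=H_j$. The two inequalities hold because $\Omega_j'$ contains $(K,\Omega_j)$, and because $(Y_K,\Omega_0')$ determines $(K,Y^n,\Omega_0)$.
\end{IEEEproof}

The entropy differences in Lemma~\ref{lem:single} are preserved exactly. This lets us match all of them at once by a Gaussian model.

\begin{lemma}\label{lem:gauss}
For every layered model, there is one of length one with $H_j'=H_j$ for all $j$, $C_m'\preceq C_m$ and $d'\le d$, which has the following property. For each $j$, the law of $\Xi'$ given $\Omega_j'$ is almost surely Gaussian (possibly degenerate) with the non-random covariance $C_j'$.
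\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

Now fix any scheme of block length $n$, with distortion $D_n\ge D_0$. Define
\begin{equation}\label{eq:codepar}
R_k'=\tfrac1nI(W_k;Y^n),\qquad p_k=\tfrac1n\mmse(X_k^n|V^n).
\end{equation}
Then $p$ is a power split, and $\eE\|\eE[X_k^n|V^n]\|^2\le n(\bar P_k-p_k)$. The inputs are conditionally independent given $V^n$. Together with Minkowski's inequality, this gives
\begin{equation}\label{eq:moments}
\mmse(Y^n|V^n,W_{J^c})=n\tau_J,\qquad \eE\|Y^n\|^2\le n\Gamma(p),
\end{equation}
where $J^c=[N]\setminus J$. Since the messages and $V^n$ are independent,
\begin{equation}\label{eq:mi}
nR'(J)\le I(W_J;Y^n|W_{J^c})\le I(W_J;Y^n|V^n,W_{J^c})\le\tfrac n2\log\tau_J .
\end{equation}
So $(R',p,\Gamma(p))$ is admissible. The next lemma is our outer bound.

\begin{lemma}\label{lem:outer}
Let $\eta>0$, $m\ge0$, $J_1\subseteq\dots\subseteq J_m\subseteq[N]$ and $0\le t_1\le\dots\le t_m$. There exist $\tilde v>0$ and matrices
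\begin{equation}\label{eq:M}
M_j=\begin{pmatrix}\tilde q_j&-z_j\\-z_j&\tilde x_j\end{pmatrix},\qquad M_0\succeq M_1\succeq\dots\succeq M_{m+1}=\begin{pmatrix}\tilde v^2&0\\0&0\end{pmatrix},
\end{equation}
with $\tilde q_0=1$ and $\tilde x_0\le1$, such that
\begin{align}
\tilde v^2&\ge e^{2R'([N])}/\Gamma(p),\label{eq:o1}\\
\frac{\tilde q_j}{1+t_j\tilde x_j}&\ge\frac{e^{2R'(J_j)}}{\tau_{J_j}+\eta+t_j},\qquad 1\le j\le m,\label{eq:o2}\\
\sqrt{D_n-D_0}+\eta&\ge A\tilde v-Bz_0 .\label{eq:o3}
\end{align}
\end{lemma}
\begin{IEEEproof}
Consider the layered model with $\Xi_i=(\sqrt{1-\delta}\,V_i,\ Y_i-G_i)$ and $\Omega_j=W_{J_j^c}$, where $J_0=\emptyset$. The vector $\tilde V^n$ is standard normal and independent of the messages, and it tends to $V^n$ as $\delta\to0$. For any function $\mu$ with $\eE\|\mu(V^n)\|^2<\infty$, approximation by bounded continuous functions shows that $\mu(\tilde V^n)\to\mu(V^n)$ in mean square. Apply this to $\eE[Y^n|V^n,W_{J_j^c}]$, for each value of the messages. By \eqref{eq:moments}, we can fix $\delta$, depending on the scheme, so small that
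\begin{equation}\label{eq:small}
\mmse(Y^n|\tilde V^n,\Omega_j)\le n(\tau_{J_j}+\eta)\ \text{ for all }j,\qquad \sqrt d\le\sqrt{D_n-D_0}+\eta .
\end{equation}
Consequently,
\[
h(O_j^n|\Omega_j)\le n\log(2\pi e)+\tfrac n2\log(\tau_{J_j}+\eta+t_j),\qquad h(O_0^n|\Omega_0)\ge h(\tilde V^n)+h(G^n)=n\log(2\pi e).
\]
By \eqref{eq:moments} and \eqref{eq:mi}, we also have $h(Y^n|\Omega_j)-h(Y^n|\Omega_0)\ge nR'(J_j)$ and $h(Y^n|\Omega_0)\le\frac n2\log(2\pi e\Gamma(p))-nR'([N])$. Therefore
\begin{equation}\label{eq:H}
-H_0\ge R'([N])+\frac12\log\frac{2\pi e}{\Gamma(p)},\qquad H_j-H_0\ge R'(J_j)-\frac12\log(\tau_{J_j}+\eta+t_j).
\end{equation}

Pass to the Gaussian model of Lemma~\ref{lem:gauss}, with outputs $(\tilde V,Y)$ and $\tilde T$. Let $\tilde v^2=\mmse(\tilde V|Y,\Omega_0')\ge\delta$. For $0\le j\le m$, let $M_j$ be the inverse of the covariance matrix of $(\tilde V/\tilde v,Y)$ given $\Omega_j'$. These covariances increase with $j$, so $M_0\succeq\dots\succeq M_m$. The diagonal entries of $M_0$ are $\tilde q_0=1$ and $\tilde x_0=1/\mmse(Y|\tilde V,\Omega_0')\le1$. Since $C_m'\preceq C_m$, we have $\Var(\tilde V|\Omega_m')\le1$. Any positive definite $2\times2$ matrix $\Sigma$ satisfies $\Sigma^{-1}\succeq\diag(1/\Sigma_{11},0)$, and so $M_m\succeq\diag(\tilde v^2,0)$. This proves \eqref{eq:M}.

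Given $\Omega_j'$, the covariance of $(\tilde V,Y)$ has determinant $\Var(Y|\Omega_j')\,\tilde v^2/\tilde q_j$. Adding noise of variance $t_j$ to $Y$ multiplies this determinant by $1+t_j\tilde x_j$. Hence
\[
H_j=\frac12\log\frac{\tilde q_j}{2\pi e\,\tilde v^2(1+t_j\tilde x_j)},\qquad 0\le j\le m,
\]
and \eqref{eq:H} becomes \eqref{eq:o1}--\eqref{eq:o2}.

Finally, let $\Upsilon=(\tilde V-\eE[\tilde V|Y,\Omega_0'])/\tilde v$. It equals $\tilde V/\tilde v-z_0Y$ plus a function of $\Omega_0'$. It has unit variance and is orthogonal to every square integrable function of $(Y,\Omega_0')$. Moreover, $\eE[\Upsilon\tilde V]=\tilde v$ and $\eE[\Upsilon G]=-z_0$. The Cauchy--Schwarz inequality gives $\sqrt{d'}\ge\eE[\Upsilon\tilde T]=A\tilde v-Bz_0$. With $d'\le d$ and \eqref{eq:small}, this is \eqref{eq:o3}.
\end{IEEEproof}

\section{Equivalence of Inner and Outer Bounds}\label{sec:eq}
We begin with an example of the polygons that the outer bound has to match. Take $N=2$, $P_1=P_2=2$ and $\alpha=Q=\sigma_Z^2=1$, as in \cite{rpp}, and let $\sigma_O^2=1$. Then $A^2=1/2$, $B^2=1/6$, $g_0^2=D_0=1/3$ and $\bar P_k=4/3$. At $R_1=R_2=\frac14\log3$, Costa's coefficients with $p=(1,1)$ give $D=4/9\approx0.444$. The split $p=(1.1,1.1)$ gives one interior vertex, $(5/16,15/16)$, and $D\approx0.417$. Now keep the sum rate, but raise $R_1$ to its maximum $\frac12\log\frac73$. The split $p=(4/3,4/5)$ then gives two interior vertices, $(3/7,1)$ and $(15/47,45/47)$, and $D\approx0.489$. The proof below uses one auxiliary receiver for each interior vertex.

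\subsection{Choice of the Auxiliary Receivers}
Fix a scheme, with $R'$ and $p$ as in \eqref{eq:codepar}, and fix $\eta>0$. Let $v$, $\varphi$, $L$, $x_j$, $q_j$, $b_j$ and $J_j$ be those of the admissible triple
\[
\bigl(R',\ p+\eta\mathbf 1,\ \Gamma(p)+N\eta\bigr).
\]
The sets $J_j$ form a chain by Lemma~\ref{lem:poly}(b). By \eqref{eq:mi}, every point in \eqref{eq:points} other than $(1,1)$ now has ordinate below $1$, so $b_1>0$. For $1\le j\le m$, define $t_j$ and $w_j$ by
\begin{equation}\label{eq:t}
\frac1{t_j}=\frac{q_j}{b_jb_{j+1}}-x_j,\qquad w_j=q_j\Bigl(\frac1{b_j}-\frac1{b_{j+1}}\Bigr).
\end{equation}
By \eqref{eq:slopes}, $w_j>0$ and $q_j=\kappa_{j+1}+b_{j+1}^2x_j>b_jb_{j+1}x_j$. Thus $0<t_j<\infty$. The relations $q_{j-1}-q_j=b_j^2(x_{j-1}-x_j)$ and $q_m-v^2=b_{m+1}^2x_m$ give
\begin{equation}\label{eq:w}
b_j\Bigl(\frac1{t_{j-1}}-\frac1{t_j}\Bigr)=w_{j-1}+w_j\quad(2\le j\le m),\qquad \frac{b_{m+1}}{t_m}-\frac{v^2}{b_{m+1}}=w_m\quad(m\ge1).
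\end{equation}
In particular $t_1<\dots<t_m$. So the concavity of $\varphi$ supplies the ordering that Lemma~\ref{lem:outer} requires, and we apply that lemma with these $J_j$ and $t_j$.

By \eqref{eq:o1}, $\tilde v\ge v$. For $1\le j\le m$ we have $1/x_j\ge1+p(J_j)+\eta$ and $q_j=x_je^{2R'(J_j)}$. So \eqref{eq:o2} and \eqref{eq:t} give
\begin{equation}\label{eq:prod}
\frac{t_j\tilde q_j}{1+t_j\tilde x_j}\ge\frac{t_jq_j}{1+t_jx_j}=b_jb_{j+1}.
\end{equation}

\subsection{Matching the Inner Bound}
We claim that $z_0\le L$. Let $\beta_1,\dots,\beta_{m+1}$ be positive. Evaluating the quadratic form $M_{j-1}-M_j\succeq0$ at $(1,\beta_j)$, we get
\[
2(z_{j-1}-z_j)\le\frac{\tilde q_{j-1}-\tilde q_j}{\beta_j}+\beta_j(\tilde x_{j-1}-\tilde x_j).
\]
Sum over $1\le j\le m+1$, and use $\tilde q_0=1$, $\tilde x_0\le1$ and $\tilde v\ge v$. This yields
\begin{equation}\label{eq:z}
2z_0\le\frac1{\beta_1}+\beta_1-\sum_{j=1}^m(\beta_{j+1}-\beta_j)\Bigl(\frac{\tilde q_j}{\beta_j\beta_{j+1}}-\tilde x_j\Bigr)-\frac{v^2}{\beta_{m+1}} .
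\end{equation}
By \eqref{eq:Lsum}, $2L=\sum_{j}[(q_{j-1}-q_j)/b_j+b_j(x_{j-1}-x_j)]$. The same summation by parts gives
\begin{equation}\label{eq:L}
2L=\frac1{b_1}+b_1-\sum_{j=1}^m\frac{b_{j+1}-b_j}{t_j}-\frac{v^2}{b_{m+1}} .
\end{equation}

Now choose $\beta_1=b_1$, and define the others recursively by
\[
\beta_j\beta_{j+1}=\frac{t_j\tilde q_j}{1+t_j\tilde x_j},\qquad 1\le j\le m .
\]
They are positive, since $\tilde q_j\ge\tilde v^2$ and $\tilde x_j\ge0$ by \eqref{eq:M}. With this choice, the large bracket in \eqref{eq:z} equals $1/t_j$. Put $\ell_j=\log(\beta_j/b_j)$. Then $\ell_1=0$, and $\ell_j+\ell_{j+1}\ge0$ by \eqref{eq:prod}. If $m=0$, the claim is immediate from \eqref{eq:z} and \eqref{eq:L}. For $m\ge1$, subtracting them gives
\begin{align*}
2(L-z_0)&\ge\sum_{j=2}^m b_j\Bigl(\frac1{t_{j-1}}-\frac1{t_j}\Bigr)(e^{\ell_j}-1)+\frac{b_{m+1}}{t_m}(e^{\ell_{m+1}}-1)+\frac{v^2}{b_{m+1}}(e^{-\ell_{m+1}}-1)\\
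&\stackrel{(a)}\ge\sum_{j=2}^m(w_{j-1}+w_j)\ell_j+w_m\ell_{m+1}\\
&\stackrel{(b)}=\sum_{j=1}^mw_j(\ell_j+\ell_{j+1})\ \ge\ 0 .
\end{align*}
Here $(a)$ uses $e^u-1\ge u$ and \eqref{eq:w}, and $(b)$ uses $\ell_1=0$. This proves the claim.

Since $\tilde v\ge v$ and $z_0\le L$, inequality \eqref{eq:o3} gives
\[
\sqrt{D_n-D_0}+\eta\ge\Delta\bigl(R',\,p+\eta\mathbf 1,\,\Gamma(p)+N\eta\bigr).
\]
Let $\eta\to0$ and use Lemma~\ref{lem:poly}(a). Together with \eqref{eq:mi}, this shows that the pair $(R',D_n)$ of \emph{every} scheme satisfies \eqref{eq:rate}--\eqref{eq:dist}. The set described by \eqref{eq:rate}--\eqref{eq:dist} is closed, by Lemma~\ref{lem:poly}(a) and the compactness of the set of power splits. For $(n,R,D,\epsilon)$ schemes with $n\to\infty$ and $\epsilon\to0$, Fano's inequality gives $R'\to R$, while $D_n\le D+\epsilon$. Hence $\mathcal C$ is contained in this set, and Theorem~\ref{thm:main} is proved.

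\section{Sum Rate and Distortion}\label{sec:sum}
\subsection{Proof of Corollary~\ref{cor:sum}}
Let $R([N])=r$, and let $p$ be a power split satisfying \eqref{eq:rate}. Reduce $p$ to $p'$ as in Section~\ref{sec:reduce}, with $\Gamma=\Gamma(p)$. Put $x=1/(1+p'([N]))$ and $q=e^{2r}x$, so that $q=\varphi(x)$. The Cauchy--Schwarz inequality on $[0,x]$ and on $[x,1]$ gives
\begin{equation}\label{eq:cs}
\Delta(R,p,\Gamma(p))\ge Av-B\Bigl(\sqrt{(q-v^2)x}+\sqrt{(1-q)(1-x)}\Bigr).
\end{equation}
The right side increases with $v$, and $v\ge e^r/\sqrt{\Gamma(p')}$. At this last value of $v$ it equals $\Delta_\Sigma(r,p')$. This proves the lower bound on $D^*(r)$.

Conversely, let $p$ be a power split with $\tau\ge e^{2r}$. Take $R_k=rp_k/p([N])$, or $R=0$ if $p=0$. Put $x=1/\tau$, $q=e^{2r}x$ and $v=e^r/\sqrt{\Gamma(p)}$. Let $\varphi_0\le1$ be the least concave majorant of $(0,v^2)$, $(x,q)$ and $(1,1)$. If $\tau>1$, the convex function $t\mapsto e^{2r(t-1)/(\tau-1)}$ is at most the concave function $t\varphi_0(1/t)$ at $t=1$ and $t=\tau$, and hence in between. So all the points \eqref{eq:points} lie on or below $\varphi_0$, which is also clear if $\tau=1$. Thus \eqref{eq:rate} holds and $\varphi=\varphi_0$. If $(x,q)$ is a vertex, then $L$ equals the bracket in \eqref{eq:cs}. Otherwise $L=\sqrt{1-v^2}$, which is at least that bracket by the Cauchy--Schwarz inequality. In both cases $\Delta(R,p,\Gamma(p))\le\Delta_\Sigma(r,p)$, as required.

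\subsection{Proof of Corollary~\ref{cor:costa}}
Let $(p,g)$ attain $D_{\rm DPC}(r)$. Scale $p$ down to $p'$ with $1+p'([N])=e^{2r}$, so that $g(p')\ge g$. The quantity $[A-Bg/\tau]_+\sqrt{\tau/(\tau+g^2)}$ is non-decreasing in $\tau$ and non-increasing in $g\ge0$. Hence
\[
D^*(r)\le D_0+[\Delta_\Sigma(r,p')]_+^2\le D_{\rm DPC}(r).
\]
If $\Delta_\Sigma(r,p')\le0$, then $D^*(r)=D_0<D_{\rm DPC}(r)$. Otherwise, since $r<C_\Sigma$, some $p_k'$ is below $\bar P_k$. Raise it by a small $\eta>0$. The first term of \eqref{eq:sum} changes by $O(\eta)$. The subtracted term grows from zero to at least a positive constant times $\sqrt\eta$, because $B>0$ and $r>0$. So $\Delta_\Sigma$ strictly decreases, and $D^*(r)<D_{\rm DPC}(r)$.

\section{Conclusion}\label{sec:concl}
We have determined the trade-off between message rates and state distortion for the scalar Gaussian MAC whose encoders share one noisy, non-causal observation of the state. Uncoded transmission together with one Gelfand--Pinsker codebook per message is optimal. A single concave polygon specifies both the coefficients of these codebooks and the auxiliary receivers of the converse.

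The proof relies on all the encoders having the same observation. The case of a different noisy observation at each encoder is not covered, and is a natural next question.

\appendices
\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
Parts (b) and (c) are uncrossing arguments of the kind familiar from polymatroids; see \cite{tsehanly}.

(a) Consider triples with $\tau\le\bar\tau$. Every non-zero abscissa in \eqref{eq:points} is at least $1/\bar\tau$, and the ordinates lie in $[0,1]$. So $0\le\varphi'\le\bar\tau$. Suppose that the points of two such triples differ by at most $\eta$ in each coordinate. Then the majorant of either triple, raised by $(1+\bar\tau)\eta$, lies above the points of the other. Hence $\varphi$ depends continuously on the triple in the uniform norm. Uniform convergence of concave functions implies almost everywhere convergence of their derivatives. So $L$ is continuous by bounded convergence, and $v$ is clearly continuous.

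(b) Let $2\le j\le m$, $I=J_{j-1}$ and $J=J_j$. For a set $E\subseteq[N]$, put $\pi(E)=\kappa_j\tau_E+b_j^2$. The line $\kappa_j+b_j^2x$ lies above all the points \eqref{eq:points}, and passes through those of $I$ and $J$. So $e^{2R(E)}\le\pi(E)$ for all $E$, with equality for $I$ and $J$. Therefore
\[
\pi(I)\pi(J)=e^{2R(I\cup J)}e^{2R(I\cap J)}\le\pi(I\cup J)\pi(I\cap J)=\pi(I)\pi(J)-\kappa_j^2\,p(I\setminus J)\,p(J\setminus I).
\]
Now $\kappa_j>0$, and $p(J\setminus I)>0$ because $\tau_J>\tau_I$. Thus $p(I\setminus J)=0$, which means $I\subset J$.

(c) Among the vectors $0\le p'\le p$ that satisfy the inequalities, choose one that minimizes $p'([N])$. Since $\log f$ is concave, the function $J\mapsto\log f(1+p'(J))-2R(J)$ is submodular. It is also non-negative, so the sets on which it vanishes are closed under union. If $p_k'>0$, then $k$ belongs to such a set, since otherwise $p_k'$ could be lowered. If $p_k'=0$, then $R_k=0$ and $\{k\}$ is such a set. Hence the function vanishes on $[N]$.

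If $R_k=0$, then setting $p_k'$ to zero preserves all the inequalities, so $p_k'=0$ by minimality. Finally, if equality held for $p$ at $J$, then $f(1+p'(J))\ge f(1+p(J))$. As $f$ is strictly increasing and $p'\le p$, this forces $p'(J)=p(J)$.

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
This is Gelfand--Pinsker coding with joint decoding. We select the codewords by rejection sampling, a standard device in channel simulation (see \cite{harsha}), so that no discretization is needed. By continuity, and since $\mathcal C$ is closed, we may assume $c_k^2+p_k<\bar P_k$ for all $k$. Below, $\mathsf p$ denotes densities under the $n$-fold product of the Gaussian law in the lemma. Let $i_k=I(U_k;V)$, and let $\eta>0$ be small.

\emph{Encoding.} For each $k\in\cK$ and each message, draw $\lceil e^{n(i_k+2\eta)}\rceil$ codewords independently from $\mathsf p(u_k^n)$. Encoder $k$ goes through the codewords of its message in order. For a codeword $u_k^n$ it computes
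\[
a=e^{-n(i_k+\eta)}\,\mathsf p(u_k^n|V^n)/\mathsf p(u_k^n).
\]
It accepts the codeword with probability $a$ if $a\le1$, and rejects it otherwise. With the first accepted codeword $U_k^n$, it sends $U_k^n+(c_k-\lambda_k)V^n$. A sender outside $\cK$ sends $c_kV^n$.

Let $\pi_k(V^n)$ be the probability of $\{a\le1\}$ under $\mathsf p(u_k^n|V^n)$. By the law of large numbers, $\pi_k(V^n)\to1$ in probability. Given $V^n$, each codeword is accepted with probability $e^{-n(i_k+\eta)}\pi_k(V^n)$. So some codeword is accepted with probability tending to one. The accepted codeword has the law $\mathsf p(u_k^n|V^n)$ conditioned on $\{a\le1\}$, independently across $k$. Hence the law of $(S^n,V^n,U_\cK^n,Y^n)$ is within $o(1)$ of the i.i.d.\ Gaussian law in total variation.

Condition on $V^n$, $G^n$, the messages, and the selected indices and codewords. The remaining codewords are then independent. For large $n$, each has density at most $2\mathsf p(u_k^n)$, because rejection has probability at least $1-e^{-n\eta}$.

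\emph{Decoding.} The receiver looks for a unique tuple of codewords such that, for all $k\in\cK$ and all non-empty $J\subseteq\cK$,
\[
\mathsf p(u_k^n)\le e^{-n(h(U_k)-\eta)},\qquad \mathsf p(u_J^n|Y^n,u^n_{\cK\setminus J})\ge e^{-n(h(U_J|Y,U_{\cK\setminus J})+\eta)} .
\]
The true tuple passes with probability tending to one. The second condition confines $u_J^n$ to a set of volume at most $e^{n(h(U_J|Y,U_{\cK\setminus J})+\eta)}$. So a tuple that is wrong exactly in the positions $J$ passes with probability at most
\[
2^N\exp\Bigl(n\Bigl[h(U_J|Y,U_{\cK\setminus J})-\sum_{k\in J}h(U_k)+(N+1)\eta\Bigr]\Bigr).
\]
For large $n$, there are at most $\exp(n\sum_{k\in J}(R_k+i_k+3\eta))$ such tuples. Since $\sum_{k\in J}(h(U_k)-i_k)=h(U_J|V)$ and $R(J)<F(J)$, the error probability vanishes when $\eta$ is small enough.

\emph{Estimation and power.} The receiver applies the linear estimator $\eE[S|Y,U_\cK]$ to each symbol. The empirical distortion converges in probability to $D_0+\mmse(T|Y,U_\cK)$. Now let a sender transmit zero if it accepts no codeword or its energy would exceed $n\bar P_k$. Let the receiver output $\hat S^n=0$ if $\|\hat S^n\|^2$ would exceed $n(Q+1)$. These events have vanishing probability.

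We can then fix the codebooks and the encoders' random numbers so that, with probability tending to one, decoding is correct and the empirical distortion is within $\eta$ of its limit. The empirical distortion is at most $2\|S^n\|^2/n+2(Q+1)$, which has a bounded second moment. So the exceptional event contributes $o(1)$ to the expected distortion. Letting $\eta\to0$ proves the lemma.

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
We follow the idea of Geng and Nair~\cite{gengnair} of rotating two copies of an extremal distribution. Here the entropy differences are held fixed, and the quantity minimized is a variance. The last step is a constant regression characterization of the Gaussian law, of the type studied in \cite{klr}.

Let $\mathfrak S$ be the class of layered models of length one with $H_j'=H_j$ for all $j$, $C'_m\preceq C_m$ and $d'\le d$. It is non-empty by Lemma~\ref{lem:single}. Let $\Psi=\sum_{j=0}^m\tr C_j'$. We show that $\Psi$ attains its minimum on $\mathfrak S$, and that every minimizer has the required property.

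\subsection{Existence of a Minimizer}
Subtracting $\eE[\Xi|\Omega_m]$ from $\Xi$ changes no parameter. So we may take a minimizing sequence with $\eE\|\Xi\|^2\le c:=\tr C_m$. Let $\mathcal P$ be the space of laws on $\mathbb R^2$ with the weak topology. Let $\nu(\rho)=\int\|\xi\|^2\rho(d\xi)$ and $\mathcal P_r=\{\rho:\nu(\rho)\le r\}$. The function $\nu$ is lower semicontinuous, and $\mathcal P_r$ is compact.

For each model, let $\rho_j\in\mathcal P$ be the conditional law of $\Xi$ given $\Omega_j$. Then $\mathbb P(\rho_j\notin\mathcal P_r)\le c/r$. By Prokhorov's theorem, $(\rho_0,\dots,\rho_m)$ converges in law along a subsequence. For bounded continuous $f$ and $\Phi$, the identity
\[
\eE\Bigl[\Phi(\rho_j,\dots,\rho_m)\int f\,d\rho_0\Bigr]=\eE\Bigl[\Phi(\rho_j,\dots,\rho_m)\int f\,d\rho_j\Bigr]
\]
holds for each model, and it passes to the limit. Define a limit model by taking $\Omega_j=(\rho_j,\dots,\rho_m)$ and drawing $\Xi$ from $\rho_0$. By the identity, the law of $\Xi$ given $\Omega_j$ is $\rho_j$. Also $\eE\|\Xi\|^2\le c$. We now check each parameter of this model.

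\emph{Covariances.} For $u\in\mathbb R^2$, the variance of $\langle u,\Xi\rangle$ under $\rho$ is $\frac12\iint\langle u,\xi-\xi'\rangle^2\rho(d\xi)\rho(d\xi')$. This is non-negative and lower semicontinuous in $\rho$. So the limit model has $C_m'\preceq C_m$, and its $\Psi$ is at most the infimum.

\emph{Distortion.} Let $u=(A,-B)$, so that $\tilde T=\langle u,\Xi\rangle+BY+A\sqrt\delta\,G'$. Let $\phi$ be the standard normal density. Then $d'=A^2\delta+\eE[\mathsf e(\rho_0)]$, where
\[
\mathsf e(\rho)=\int\frac{\iint\langle u,\xi-\xi'\rangle^2\phi(y-\xi_2)\phi(y-\xi_2')\,\rho(d\xi)\rho(d\xi')}{2\int\phi(y-\xi_2)\,\rho(d\xi)}\,dy .
\]
For each $y$, the numerator is lower semicontinuous in $\rho$, and the denominator is continuous and positive. By Fatou's lemma, $\mathsf e$ is lower semicontinuous. It is also non-negative, so the limit model has $d'\le d$.

\emph{Entropies.} We have $H_j'=\eE[\chi_j(\rho_j)]$, where $\chi_j(\rho)$ is $h(Y)-h(O_j)$ for $\Xi\sim\rho$. Each entropy lies between that of the noise and the Gaussian upper bound. Hence $|\chi_j(\rho)|\le c_1(1+\log(1+\nu(\rho)))$ for a constant $c_1$.

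Moreover, $\chi_j$ is continuous on $\mathcal P_r$; this is a known fact~\cite{godavarti,gengnair} with a short proof. Under weak convergence in $\mathcal P_r$, the output densities $f$ converge pointwise, are uniformly bounded, and have uniformly bounded second moments. On any ball, $\int-f\log f$ converges by bounded convergence. Outside a large ball this integral is uniformly small, because
\[
-f(y)\log\sup f\le-f(y)\log f(y)\le\|y\|f(y)+e^{-\|y\|}.
\]

By Tietze's theorem, the restriction of $\chi_j$ to $\mathcal P_r$ has a continuous extension $\chi_j^r$ to $\mathcal P$ that is bounded by $c_1(1+\log(1+r))$. For each model of the sequence, and for the limit model,
\[
\eE\bigl|\chi_j(\rho_j)-\chi_j^r(\rho_j)\bigr|\le2c_1c\,\frac{1+\log(1+r)}r .
\]
For fixed $r$, $\eE[\chi_j^r(\rho_j)]$ converges to its value in the limit model. Letting $r\to\infty$ shows that the limit model has $H_j'=H_j$. It therefore belongs to $\mathfrak S$ and minimizes $\Psi$.

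\subsection{A Minimizer is Gaussian}
Take two independent copies $(\Xi^a,(\Omega_j^a)_j)$ and $(\Xi^b,(\Omega_j^b)_j)$ of a minimizer. For an angle $\vartheta$, form the model of length two
\[
\Xi_1=\Xi^a\cos\vartheta+\Xi^b\sin\vartheta,\qquad \Xi_2=-\Xi^a\sin\vartheta+\Xi^b\cos\vartheta,\qquad \Omega_j=(\Omega_j^a,\Omega_j^b).
\]
A rotation of the two time indices preserves the law of the noises, the joint entropies, the total squared error and the sum of the two covariances. So this model has the same parameters as the minimizer.

Lemma~\ref{lem:single} turns it into a member of $\mathfrak S$ whose covariances are no larger. By minimality of $\Psi$, they are equal. At time index $1$, the extra conditioning in layer $j$ includes $O_{j,2}$. It does not reduce the mean squared error in estimating $\Xi_1$, and so
\begin{equation}\label{eq:reg}
\eE[\Xi_1|\Omega_j,O_{j,2}]=\eE[\Xi_1|\Omega_j]\quad\text{a.s.},\qquad 0\le j\le m .
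\end{equation}

Fix $j$, and let a bar denote centering by the conditional mean given $\Omega_j$. The output $O_{j,2}$ is $\Xi_2$ plus an independent Gaussian vector, whose characteristic function has no zeros. So \eqref{eq:reg} implies
\[
\eE\bigl[\bar\Xi_1e^{\mathrm i\langle\omega,\bar\Xi_2\rangle}\,\big|\,\Omega_j\bigr]=0\quad\text{a.s., for each }\omega\in\mathbb R^2 .
\]
Let $\psi_a,\psi_b$ be the conditional characteristic functions of $\bar\Xi^a,\bar\Xi^b$, and let $\Sigma_a,\Sigma_b$ be their conditional covariances. The two copies are independent given $\Omega_j$. Hence the last identity reads
\[
\cos\vartheta\,\nabla\psi_a(-\omega\sin\vartheta)\,\psi_b(\omega\cos\vartheta)+\sin\vartheta\,\psi_a(-\omega\sin\vartheta)\,\nabla\psi_b(\omega\cos\vartheta)=0 .
\]
Almost surely this holds for all rational $\omega$ and $\vartheta$, and then for all $\omega$ and $\vartheta$ by continuity. Divide by $\sin\vartheta$ and let $\vartheta\to0$. Since $\nabla\psi_a(\omega')=-\Sigma_a\omega'+o(\|\omega'\|)$, we obtain
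\[
\nabla\psi_b(\omega)=-\Sigma_a\omega\,\psi_b(\omega),\qquad\text{and so}\qquad \psi_b(\omega)=\exp\bigl(-\tfrac12\omega^{\mathsf T}\Sigma_a\omega\bigr).
\]
Thus the conditional law of $\Xi^b$ is almost surely Gaussian, and $\Sigma_b=\Sigma_a$ almost surely. The random matrices $\Sigma_a$ and $\Sigma_b$ are independent, so they are almost surely constant. This holds for every $j$, which proves the lemma.

\end{document}
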